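# High-Resolution Quantization under Rényi Entropy Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Zador's theorems give the high-resolution distortion of a quantizer whose codebook size or output entropy is limited. We determine this distortion under any finite set of Rényi entropy constraints with orders in $[0,1+r/d)$, in every dimension $d$ and for every distortion exponent $r$. Although the design problem is non-convex, it is close enough to a convex one for its duality gap to vanish. For a single constraint, this proves the formula conjectured by Kreitmeier and Linder, including the orders that were open even for scalar sources. For joint entropy and codebook size constraints, it gives the limit sought by Gray, Linder, and Gill. Their conjectured expression is correct exactly when one sequence of quantizers of the cube is optimal both at fixed rate and with entropy coding. This holds for $d=1$. For the Euclidean norm, we prove that it fails in every dimension $d\ge2$ when $r$ is large, so that no tessellation by congruent cells is then optimal with entropy coding.

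## 1 Introduction

Quantizers are designed under requirements on their rate. Memory limits the size of the codebook, average code length limits the Shannon entropy of the output, and an exponential cost on long codewords limits a Rényi entropy [1]. When either of the first two requirements is imposed alone, the best distortion at high rate is known for general sources [2–5].

Two problems have remained open beyond these cases. The first concerns a single Rényi constraint of order $\alpha$. Kreitmeier and Linder found the scalar asymptotics for $\alpha<1$ and conjectured that their formula extends to $1<\alpha<1+r$. They also raised the extension to vector quantizers [6, 7]. The second concerns simultaneous constraints on entropy and codebook size. Gray, Linder, and Gill proved an upper bound for this problem and conjectured that it is tight [8].

We approach both problems using an idea of Chamon and Ribeiro from constrained learning [9]. If a non-convex family approximates a convex one to within $\nu$, it can be compared with the convex problem whose constraints are tightened by $\nu$. The duality gap is then controlled by $\nu$ and the multipliers of that convex problem. We show that $\nu$ can be made arbitrarily small for fine quantizers, because different designs can be spliced together on small regions of space.

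This yields one formula for all combinations of constraints (Theorem 1), from which the Kreitmeier–Linder conjecture follows by scaling (Theorem 2). We then obtain the limit in the Gray–Linder–Gill problem and characterize when it equals their expression (Theorem 3). Finally, we show that the two can differ (Theorem 4).

## 2 Related work

The fixed-rate theorem is due to Zador [2] and was established in general in [3, 4]. Gray, Linder, and Li [5] proved the entropy-constrained theorem through a Lagrangian formulation. We follow these works in passing from cubes to step densities and then to general densities. Our convexification uses the Shapley–Folkman lemma [10], whose application to duality gaps goes back to [11].

For Rényi orders in $(0,1)$, the result in [6] covers scalar sources with bounded, weakly unimodal densities. Kreitmeier [12] treated the large orders, beyond $1+r/d$, and gave non-matching bounds for smaller ones. The closest work in higher dimensions is that of Bouchitté, Jimenez, and Mahadevan [13] on optimal location. They derive a variational limit in terms of the local statistics of cell masses. For $\alpha<1$ and compactly supported densities with additional regularity, it gives the formula in Theorem 2. Bourne and Cristoferi [14] identified the constant for $d=r=2$ and $\alpha\le0.583$. For $\alpha<1$, our contribution is therefore to remove the hypotheses on support and regularity. We know of no earlier sharp result for general sources when $1<\alpha<1+r/d$ or when several orders are constrained together.

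Gersho's heuristic [15] predicts that the best tessellation by congruent cells is optimal both at fixed rate and with entropy coding, so that Zador's two constants coincide (see [16, 17]). For worst-case distortion, a separation in high dimension can be deduced from the entropy bound of Posner and Rodemich [18] and the covering bound of Coxeter, Few, and Rogers [19]. Theorem 4 gives a separation for finite exponents in every dimension $d\ge2$.

## 3 Constrained Quantization

Let $X$ have density $g$ on $\mathbb R^d$. Fix a norm and an exponent $r>0$, and write $s=r/d$. A quantizer $Q$ is a finite Borel partition $\{S_i\}$ with codepoints $y_i$. Its distortion and its Rényi entropies are
$$D(Q)=\sum_i\int_{S_i}\|x-y_i\|^r g(x)\,dx,\qquad H_\alpha(Q)=\frac1{1-\alpha}\log\sum_{i:\,p_i>0}p_i^\alpha,$$
where $p_i=\int_{S_i}g$. Thus $H_0$ is the logarithm of the codebook size, and $H_1$ is defined as the Shannon entropy.

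Given orders $\alpha_1,\dots,\alpha_m$, offsets $b\in\mathbb R^m$, and a real resolution $n\ge1$, consider
$$P_n(b)=\inf_Q\ n^sD(Q)\quad\text{subject to}\quad H_{\alpha_j}(Q)\le\log n+b_j,\quad j=1,\dots,m.\tag{P-CQ}$$
Allowing countably many cells does not change this value when $\mathbb E\|X\|^r<\infty$. Indeed, merging the tail cells into one with codepoint $0$ increases no entropy and adds arbitrarily little distortion.

Let $u$ be the uniform density on $[0,1]^d$. For this source, define
$$C_\alpha=\inf_Q e^{sH_\alpha(Q)}D(Q).\tag{1}$$
The product in (1) is unchanged when the cube is tiled by $k^d$ scaled copies of $Q$. Hence $C_0$ and $C_1$ are Zador's constants. The two open problems can now be stated.

**A single Rényi constraint.** Let
$$a(\alpha)=\frac{1-\alpha+\alpha s}{1-\alpha+s}.$$
The Kreitmeier–Linder formula asserts that, for $a=a(\alpha)$,
$$\lim_{R\to\infty}e^{sR}\inf\{D(Q):H_\alpha(Q)\le R\}=C_\alpha\Big(\int g^{a}\Big)^{\frac{1-\alpha+s}{1-\alpha}}.\tag{2}$$

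**Entropy and codebook size.** For $\eta\in(0,1)$, let
$$\Theta_n(g)=\inf_Q\big\{n^sD(Q)+\eta H_0(Q)+(1-\eta)H_1(Q)\big\}-\log n.$$
Write $\Theta(u)=\lim_n\Theta_n(u)$ and let $h(g)$ be the differential entropy. The conjecture in [8], stated there for squared error, is that $\Theta_n(g)$ converges to
$$\Theta(u)+(1-\eta)h(g)+\inf_\Lambda\Big\{\frac1s\log\int g\Lambda^{-s}+(1-\eta)\int g\log\Lambda\Big\},\tag{3}$$
where $\Lambda$ ranges over probability densities with $\int g\Lambda^{-s}<\infty$.

## 4 Duality at High Resolution

### 4.1 The Dual Problem of (P-CQ)

We first make the constraints additive over cells. Define
$$\big(\varphi_j(t),\,c_j\big)=\begin{cases}\big(t^{\alpha_j},\ e^{(1-\alpha_j)b_j}\big),&\alpha_j<1,\\ \big(-t\log t,\ b_j\big),&\alpha_j=1,\\ \big(-t^{\alpha_j},\ -e^{(1-\alpha_j)b_j}\big),&\alpha_j>1,\end{cases}$$
with $\varphi_j(0)=0$. Each $\varphi_j$ is concave on $[0,\infty)$. For an integrable $f\ge0$, let $z_n(Q,f)\in\mathbb R^{1+m}$ have coordinates
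$$z_0=n^s\sum_i\int_{S_i}\|x-y_i\|^rf,\qquad z_j=\frac1n\sum_i\varphi_j\Big(n\int_{S_i}f\Big).$$
For $f=g$, problem (P-CQ) minimizes $z_0$ subject to $z_j\le c_j$. For $\lambda\in\mathbb R^m_+$, set
$$L_n(Q,f;\lambda)=z_0+\sum_j\lambda_jz_j,\qquad F_n(f;\lambda)=\inf_QL_n(Q,f;\lambda).$$

We work under the following assumptions.

**Assumption 1.** The orders satisfy $0\le\alpha_1<\dots<\alpha_m<1+s$.

**Assumption 2.** $\mathbb E\|X\|^{r+\kappa}<\infty$ for some $\kappa>0$.

**Assumption 3.** $\int\Psi(g)<\infty$, where $\Psi(t)=0$ if $\alpha_m<1$, $\Psi(t)=t\log(1+t)$ if $\alpha_m=1$, and $\Psi(t)=t^{a(\alpha_m)}$ if $\alpha_m>1$.

Assumption 2 is the usual hypothesis of the fixed-rate theorem. Assumption 3 holds for every bounded density.

**Theorem 1.** *Under Assumptions 1–3, the limit $w(\rho;\lambda)=\lim_nF_n(\rho u;\lambda)$ exists for all $\rho\ge0$ and $\lambda\in\mathbb R^m_+$. For every $b\in\mathbb R^m$,*
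$$\lim_{n\to\infty}P_n(b)=D^\star(c):=\sup_{\lambda\in\mathbb R^m_+}\Big\{\int w\big(g(x);\lambda\big)\,dx-\lambda\cdot c\Big\}.\tag{D-CQ}$$

*Proof.* See Appendix A. ∎

The geometry of the cells enters (D-CQ) only through $w$, which does not depend on the source. Each location solves an unconstrained problem for a uniform density, and the locations interact only through the $m$ multipliers.

### 4.2 The Kreitmeier–Linder Formula

With one constraint, homogeneity determines the dependence of $w$ on $\rho$.

**Theorem 2.** *Under Assumption 2, formula (2) holds for every $d\ge1$, $r>0$, and $\alpha\in(0,1)\cup(1,1+s)$. If $\alpha>1$ and $\int g^a=\infty$, the limit is zero. Moreover, if $V$ is the volume of the unit ball, then*
$$\frac1{(1+s)V^s}\le C_\alpha\le C_0\qquad\text{for all }\alpha\in[0,1+s).\tag{4}$$
*For $d=1$ and the absolute value, $C_\alpha=2^{-r}/(1+r)$ throughout this range.*

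*Proof.* See Appendix B. ∎

The scalar conjecture thus holds with its predicted constant. Neither boundedness nor unimodality of the density is needed.

## 5 Entropy and Codebook Size

### 5.1 The Limit of the Combined Problem

A quantizer of the cube has a normalized distortion $\gamma=e^{sH_0}D$ and an entropy saving $t=H_0-H_1\ge0$. Let $\mathcal S$ be the closure of the set of such pairs, and define
$$v_{\gamma,t}(\mu)=\min_{\Lambda>0}\big\{\gamma\Lambda^{-s}+\mu\Lambda+(1-\eta)(\log\Lambda-t)\big\},\qquad v(\mu)=\inf_{(\gamma,t)\in\mathcal S}v_{\gamma,t}(\mu).\tag{5}$$

**Definition 1 (Joint optimality).** *Joint optimality* holds if one sequence of quantizers of the cube satisfies both $e^{sH_0}D\to C_0$ and $e^{sH_1}D\to C_1$.

Since $H_1\le H_0$, joint optimality holds whenever $C_0=C_1$.

**Theorem 3.** *Fix $\eta\in(0,1)$. If $g$ satisfies Assumption 2 and $\int g\log(1+g)<\infty$, then*
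$$\lim_{n\to\infty}\Theta_n(g)=(1-\eta)h(g)+\inf_{\mu>0}\Big\{\int_{g>0} g\,v(\mu/g)-\eta\log\frac{e\mu}\eta\Big\}.\tag{6}$$
*If joint optimality holds, then (6) equals (3) for every such $g$. Otherwise, (6) is strictly smaller than (3) for some density taking two positive values.*

*Proof.* See Appendix C. ∎

Together with Theorem 2, this proves the Gray–Linder–Gill conjecture for scalar sources. In general, (3) amounts to using the same pair $(\gamma,t)$ everywhere. The optimum may vary this pair, since the local price of a codepoint is $\mu/g(x)$. Codebook size dominates where the density is low, and entropy dominates where it is high.

### 5.2 Joint Optimality Can Fail

**Theorem 4.** *For the Euclidean norm and every $d\ge2$, there is an $r_0(d)$ such that joint optimality fails for all $r\ge r_0(d)$. For these exponents, $C_1<C_0$, and for every $\eta\in(0,1)$ there is a source for which (3) is not the limit of $\Theta_n$.*

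*Proof.* See Appendix D. ∎

A tessellation by bounded congruent cells has $H_0-H_1\to0$ on the cube, so its normalized distortion is at least $C_0$. Theorem 4 therefore refutes the entropy-coded form of Gersho's prediction for large exponents. It says nothing about the fixed-rate form.

## 6 An example in the plane

For $d=2$, the inequality $C_1<C_0$ can be checked directly for all $r\ge300$. By Fejes Tóth's moment theorem [20], regular hexagons attain $C_0$. Take hexagons of circumradius $1$, with area $A=3\sqrt3/2$. Integrating over the six corners bounds their mean distortion by
$$D\ge8\int_0^{1/4}y(1-y)^r\,dy\ge7/r^2.$$

At each vertex of the tiling, create a new cell: the equilateral triangle of inradius $1/32$ centered there, with its corners on the three incident edges. There are two triangles per hexagon, and they occupy a fraction $1/256$ of the plane. The entropy therefore grows by at most $(1+\log512)/256<0.0283$.

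The truncated hexagons have squared circumradius $R^2=241/256$. The new mean distortion satisfies
$$D'\le\frac{2\pi R^{r+2}}{A(r+2)}+16^{-r}\le\frac{2.4R^r}r.$$
Hence $s^{-1}\log D+H_1$ changes by at most
$$\log\frac{241}{256}+\frac2r\log(0.35r)+0.0283<-0.0603+0.0311+0.0283<0.$$

## 7 Conclusion

Fine quantizers form a nearly convex family, so their performance under Rényi entropy constraints is given by a dual problem. This settles the Kreitmeier–Linder conjecture and determines the limit under combined entropy and codebook size constraints. We have not decided whether joint optimality holds for squared error when $d\ge2$. In that case (6) is the correct limit, and whether it simplifies to (3) is now a question about the uniform source alone.

## A Proof of Theorem 1

We first compute the limit of the dual function (Proposition 1). We then show that quantizers approximate a convex family whose dual function has the same limit (Proposition 2). Tightening the constraints completes the proof.

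For $f\ge0$, put
$$\|f\|_*=\int(1+\|x\|^{r+\kappa})f,\qquad M(f)=\|f\|_*+\int\Psi(f).$$
All densities in this appendix are nonnegative, possibly unnormalized, and have finite $M$. The function $\Psi$ is nondecreasing and satisfies $\Psi(2t)\le K\Psi(t)$. Constants $K$ may depend on the norm, $d$, $r$, $\kappa$, the orders, and $\lambda$. We omit $\lambda$ from the notation when it is fixed.

### A.1 Uniform bounds

**Lemma 1.**

(a) *For each integer $N\ge1$, there is a quantizer $Q^N$ with at most $N$ cells such that $z_0\le K(n/N)^s\|f\|_*$ for every $f$ and $n$. Consequently, for each $f$ and $n$, some quantizer has all coordinates of $z_n(Q,f)$ at most*
$$K\big(\|f\|_*^{1/(1+s)}+\|f\|_*+1/n\big).\tag{7}$$

(b) *For each $\varepsilon>0$, there is a $K_\varepsilon$ such that, for all $Q$, $f$, $n$, and $j\ge1$,*
$$z_j\ge-\varepsilon z_0-K_\varepsilon\int\big(f+\Psi(f)\big).\tag{8}$$

*Proof.* Part (a) is a form of Pierce's lemma [21]. For $k\ge0$, let $N_k=\lfloor\theta N2^{-k\kappa/s}\rfloor$, where the constant $\theta>0$ is chosen so that $\sum_kN_k\le N/2$. Use as codepoints the origin and, for each $k$, a regular grid of at most $N_k$ points for the ball of radius $2^k$. Every point of that ball is within $K2^k(1+N_k)^{-1/d}$ of the codebook. Thus the $r$th power of the error at $x$ is at most $KN^{-s}(1+\|x\|^{r+\kappa})$.

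Since $\varphi_j(t)\le1+t$, we also have $z_j\le N/n+\int f$. For $f\ne0$, taking $N=\lceil n\|f\|_*^{1/(1+s)}\rceil$ gives (7).

For (b), dilating space by $n^{1/d}$ reduces the claim to $n=1$. It suffices to treat one cell $S$, with codepoint $y$ and mass $p>0$. If $\alpha_j<1$, then $\varphi_j\ge0$ and there is nothing to prove.

If $\alpha_j=1$, compare the density $f\mathbb 1_S/p$ with $e^{-\varepsilon\|x-y\|^r}/Z_\varepsilon$. Nonnegativity of relative entropy gives
$$-p\log p\ge-\varepsilon\int_S\|x-y\|^rf-\int_Sf\log f-p\log Z_\varepsilon.$$
This suffices because $t\log t\le K\Psi(t)$.

If $\alpha=\alpha_j>1$, let $a=a(\alpha)>1$ and define $\ell$ by $\ell^r=2p^{\alpha-1}/\varepsilon$. If at least half the mass lies outside $B(y,\ell)$, then $p^\alpha\le\varepsilon\int_S\|x-y\|^rf$. Otherwise, Hölder's inequality gives
$$(p/2)^a\le(V\ell^d)^{a-1}\int_Sf^a.$$
Since $a-(a-1)(\alpha-1)/s=\alpha$, this reads $p^\alpha\le K_\varepsilon\int_Sf^a$. Finally, $t^a\le t+\Psi(t)$ because $a(\cdot)$ is increasing. ∎

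In particular, taking $\varepsilon$ small in (8) yields
$$L_n(Q,f)\ge z_0/2-K\int\big(f+\Psi(f)\big).\tag{9}$$

**Lemma 2.** *For $f,f'\ge0$, $\theta\in(0,1)$, and every $Q$,*
$$F_n(f+f')\le F_n(f)+F_n(f'),\tag{10}$$
$$L_n(Q,f+f')\ge(1-\theta)L_n(Q,f)-K\theta M(f)-K_\theta M(f').\tag{11}$$
*Consequently, for all $B,\varepsilon>0$ there is an $\varepsilon'>0$ such that*
$$|F_n(f_1)-F_n(f_2)|\le\varepsilon+K/n\tag{12}$$
*whenever $M(f_1),M(f_2)\le B$ and $M(|f_1-f_2|)\le\varepsilon'$.*

*Proof.* Let $\varphi=\sum_j\lambda_j\varphi_j$. Take a quantizer for $f$ and one for $f'$, and discard their cells of zero mass. For each remaining cell, of mass $p_i$, concavity gives a tangent bound $\varphi(np)/n\le A_i+B_ip$ for all $p\ge0$, with equality at $p_i$.

Each point belongs to at most two remaining cells, and $(f+f')$-almost every point belongs to at least one. As in the encoder of [22], assign it to the cell with the smaller value of $n^s\|x-y_i\|^r+B_i$. The resulting Lagrangian for $f+f'$ is at most $\sum_iA_i$ plus the integral of this minimum against $f+f'$. That is at most the sum of the two original Lagrangians, proving (10).

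For (11), write $f+f'=(1-\theta)f+\theta(f+f'/\theta)$. Use the concavity of $L_n(Q,\cdot)$ and apply (9) to the second term.

Combining (7), (10), and (11), we obtain
$$-K\theta(1+M(f))-K_\theta M(f')\le F_n(f+f')-F_n(f)\le K\big(M(f')^{1/(1+s)}+M(f')+1/n\big).$$
To deduce (12), compare each of $f_1,f_2$ with $\min(f_1,f_2)$, choosing first $\theta$ and then $\varepsilon'$. ∎

### A.2 The limit of the dual function

**Proposition 1.** *The limit $w$ exists, and $F_n(f)\to\int w(f(x))\,dx$ whenever $M(f)<\infty$.*

*Proof.* **Cubes.** Let $E(\ell)=F_1(\rho\mathbb 1_{[0,\ell]^d})$. Pack the cube with cubes of side $\ell_0$ and cover the remainder by unit cubes. By (10) and translation invariance,
$$E(\ell)\le\lfloor\ell/\ell_0\rfloor^dE(\ell_0)+O(\ell^{d-1})$$
for fixed $\rho$ and $\ell_0$. Thus $E(\ell)/\ell^d$ converges to its infimum, which is finite by (9).

For any axis-parallel cube $A$, dilation gives $F_n(\rho\mathbb 1_A)=E\big((n|A|)^{1/d}\big)/n$. Hence $w(\rho)$ exists and $F_n(\rho\mathbb 1_A)\to|A|w(\rho)$. The function $w$ is concave, as a limit of concave functions. By (7) and (9),
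$$|w(\rho)|\le K\omega(\rho),\qquad\omega(\rho)=\rho^{1/(1+s)}+\rho+\Psi(\rho).\tag{13}$$
It follows that $w$ is continuous on $[0,\infty)$, with $w(0)=0$.

**Step functions.** Let $f=\sum_k\rho_k\mathbb 1_{A_k}$ for finitely many such cubes, at mutual distance greater than $2\Delta>0$. The upper bound on $\limsup F_n(f)$ follows from (10).

For the lower bound, let $Q_n$ attain $F_n(f)$ to within $1/n$. By (7) and (9), its coordinate $z_0$ is bounded. Let $f'_n$ be the restriction of $f$ to the points farther than $\Delta$ from their codepoint. Then $\int f'_n\le z_0n^{-s}\Delta^{-r}\to0$. Since $f$ is bounded and compactly supported, $M(f'_n)\to0$.

Put $f_n=f-f'_n$. Each cell carries $f_n$-mass in at most one cube. Therefore, by (12),
$$L_n(Q_n,f_n)=\sum_kL_n(Q_n,f_n\mathbb 1_{A_k})\ge\sum_kF_n(f_n\mathbb 1_{A_k})\longrightarrow\sum_k|A_k|w(\rho_k).$$
Apply (11) to $f_n+f'_n$, let $n\to\infty$, and then let $\theta\to0$.

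**General densities.** By truncation and $L^1$ approximation, there are step functions $f_l$ of the preceding form with $M(|f_l-f|)\to0$ and $f_l\to f$ almost everywhere. Since $(r+\kappa)/s>d$, Hölder's inequality gives $\int\psi^{1/(1+s)}\le K\|\psi\|_*^{1/(1+s)}$ for every $\psi\ge0$. Hence $\int\omega(f)<\infty$ and $\int\omega(|f_l-f|)\to0$.

By (13), $|w(f_l)|\le K\omega(f)+K\omega(|f_l-f|)$. Generalized dominated convergence gives $\int w(f_l)\to\int w(f)$. Together with (12), this proves the claim. ∎

### A.3 The approximation gap

Given a Borel partition $A_1,\dots,A_J$ of $\mathbb R^d$, define
$$g_k=g\mathbb 1_{A_k},\qquad\mathcal Z_{n,k}=\{z_n(Q,g_k):Q\text{ a quantizer}\},\qquad\mathcal Z_n=\sum_k\mathcal Z_{n,k}.$$
Every point of $\mathcal Z_n$ equals $z_n(Q,g)$ for some $Q$. Indeed, it suffices to intersect the cells of the $k$th quantizer with $A_k$ and collect the resulting cells.

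**Proposition 2.** *For all $B,\nu>0$, there is a partition with the following property for all large $n$. For every $z\in\operatorname{conv}\mathcal Z_n$ with $z_0\le B$, some quantizer satisfies $z_n(Q,g)\le z+\nu\mathbf 1$ coordinatewise.*

*Proof.* The measure $A\mapsto M(g\mathbb 1_A)$ is finite and non-atomic. We can therefore arrange that $M(g_k)\le\varepsilon'$ for all $k$, for any prescribed $\varepsilon'\in(0,1)$.

The Shapley–Folkman lemma in $\mathbb R^{m+1}$ gives $z=\sum_kz^k$, where $z^k\in\operatorname{conv}\mathcal Z_{n,k}$ for all $k$ and $z^k\in\mathcal Z_{n,k}$ for all but at most $m+1$ indices. We have $0\le z_0^k\le B$. Since (8) is preserved by convex combinations, every coordinate of $z^k$ is at least $-\varepsilon B-K_\varepsilon\varepsilon'$.

Replace each exceptional $z^k$ by the point of $\mathcal Z_{n,k}$ given by (7). The sum now lies in $\mathcal Z_n$, and each coordinate has increased by at most
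$$(m+1)\big(\varepsilon B+K_\varepsilon\varepsilon'+K(\varepsilon')^{1/(1+s)}+K/n\big).$$
Choose $\varepsilon$, then $\varepsilon'$, and then $n$ to make this at most $\nu$. ∎

### A.4 The constrained solution

Weak duality gives $P_n(b)\ge F_n(g;\lambda)-\lambda\cdot c$. By Proposition 1,
$$\liminf_nP_n(b)\ge D^\star(c).$$

As $b$ varies, $c$ ranges over an open convex set $\mathcal C$. A quantizer with $N$ cells has all entropies at most $\log N$. Thus $Q^{\lfloor\theta n\rfloor}$ is feasible for small $\theta>0$ and has bounded $z_0$. The convex function $D^\star$ is therefore finite, and hence continuous, on $\mathcal C$.

For the upper bound, we tighten the constraints as in [9]. Take $\nu>0$ such that $c'=c-\nu\mathbf 1\in\mathcal C$, and apply Proposition 2 with $B=D^\star(c')+1$. Consider the convex program
$$\tilde P_n=\inf\{z_0:z\in\operatorname{conv}\mathcal Z_n,\ z_j\le c'_j\text{ for }j=1,\dots,m\}.$$
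Its dual function is
$$G_n(\lambda)=\sum_kF_n(g_k;\lambda)-\lambda\cdot c'.$$
By Proposition 1 and $w(0;\lambda)=0$, it converges pointwise to $G(\lambda)=\int w(g;\lambda)-\lambda\cdot c'$.

Use $Q^{\lfloor\theta n\rfloor}$ on each $A_k$, with $\theta$ small. For all large $n$, this gives a point of $\mathcal Z_n$ with $z_0\le B'$ and $z_j\le c'_j-\sigma$, where $B'$ and $\sigma>0$ do not depend on $n$. Slater's theorem gives $\tilde P_n=G_n(\lambda_n)$ for some $\lambda_n\ge0$. These multipliers are bounded, because
$$0\le G_n(\lambda_n)\le B'-\sigma\|\lambda_n\|_1.$$

Pointwise convergent concave functions converge uniformly on compact subsets of the open orthant. For $\varepsilon\in(0,1)$, concavity also gives
$$(1-\varepsilon)G_n(\lambda_n)\le G_n\big((1-\varepsilon)\lambda_n+\varepsilon\mathbf 1\big)-\varepsilon G_n(\mathbf 1).$$
Letting $n\to\infty$ and then $\varepsilon\to0$, we obtain $\limsup\tilde P_n\le\sup G=D^\star(c')$.

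Proposition 2 turns a nearly optimal point of the tightened program into a quantizer that is feasible for (P-CQ). Hence
$$\limsup_nP_n(b)\le D^\star(c-\nu\mathbf 1)+\nu.$$
Letting $\nu\to0$ completes the proof. ∎

## B Proof of Theorem 2

Let $I=\int g^a$. For $\alpha<1$, we have $1/(1+s)<a<1$, so $I<\infty$ by Assumption 2. Suppose first that $I<\infty$, so that Theorem 1 applies with $m=1$.

Since $\varphi_1(\rho t)=\rho^\alpha\varphi_1(t)$,
$$w(\rho;\lambda)=\rho\,w(1;\lambda\rho^{\alpha-1}).$$
Replacing $n$ by $\tau n$ multiplies $z_0$ by $\tau^s$ and $z_1$ by $\tau^{\alpha-1}$. Hence
$$w(1;\lambda)=\tau^sw(1;\lambda\tau^{\alpha-1-s}).$$
Choosing $\tau$ with $\tau^{\alpha-1-s}=\rho^{\alpha-1}$ gives $w(\rho;\lambda)=\rho^aw(1;\lambda)$. The dual values for the sources $g$ and $u$ are therefore related by
$$D_g^\star(c)=I\,D_u^\star(c/I).$$

For the cube, (1) gives $P_n(b)\ge C_\alpha e^{-sb}$. Tiling a nearly optimal quantizer in (1) gives the matching upper bound along a subsequence. Since the limit exists, it equals $C_\alpha e^{-sb}$.

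Now take $b=0$. The level $c/I$ corresponds to the offset $-(\log I)/(1-\alpha)$. Thus $D_g^\star(c)=C_\alpha I^{1+s/(1-\alpha)}$, which is (2).

Suppose next that $\alpha>1$ and $I=\infty$. Apply the preceding result to the conditional density on $A=\{g\le T\}$. Quantize the complement separately, with negligible distortion. Its cells only increase $\sum_ip_i^\alpha$, which helps the constraint. After undoing the normalization, the upper limit in (2) is at most
$$C_\alpha\Big(\int_Ag^a\Big)^{(1-\alpha+s)/(1-\alpha)}.$$
The exponent is negative, so this tends to zero as $T\to\infty$.

Finally, a ball minimizes the $r$th moment among sets of a given volume. For the cube, this gives
$$D(Q)\ge\frac{\sum_ip_i^{1+s}}{(1+s)V^s}=\frac{e^{-sH_{1+s}(Q)}}{(1+s)V^s}.\tag{14}$$
Since $H_{1+s}\le H_\alpha\le H_0$, we obtain (4). For $d=1$, the one-cell quantizer with codepoint $1/2$ attains the lower bound. ∎

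## C Proof of Theorem 3

**The limit.** Use the orders $(0,1)$ with multipliers $(\mu,1-\eta)$. Consider a quantizer of the cube with pair $(\gamma,t)$, and put $\Lambda=e^{H_0}/n$. Its Lagrangian for $\rho u$ is
$$\rho\gamma\Lambda^{-s}+\mu\Lambda+(1-\eta)\rho\big(\log(\Lambda/\rho)-t\big).$$
By tiling, the same pair occurs with any prescribed $\Lambda>0$ along a sequence $n\to\infty$. Therefore
$$w(\rho;\mu,1-\eta)=\rho\,v(\mu/\rho)-(1-\eta)\rho\log\rho.\tag{15}$$

We have $\eta\log x=\min_{\mu>0}\{\mu x-\eta\log(e\mu/\eta)\}$, with minimizer $\mu=\eta/x$. It follows that
$$\Theta_n(g)=\inf_{\mu>0}\big\{F_n(g;\mu,1-\eta)-\eta\log(e\mu/\eta)\big\}.\tag{16}$$
Proposition 1 and (15) show that $\limsup\Theta_n(g)$ is at most the right side of (6).

For the reverse inequality, take quantizers attaining $\Theta_n(g)$ to within $1/n$. Write $\Lambda_n=e^{H_0}/n$ and $\xi_n=H_1-\log n\le\log\Lambda_n$. The objective
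$$z_0+\eta\log\Lambda_n+(1-\eta)\xi_n$$
is bounded above. By (8), $\xi_n\ge-z_0/2-O(1)$, so the objective is at least $z_0/2-O(1)$. Hence $z_0$ is bounded, $\xi_n$ is bounded below, and $\log\Lambda_n$ is bounded on both sides.

The infimum in (16) can thus be restricted to a fixed compact subset of $(0,\infty)$, with error at most $1/n$. The concave functions $F_n(g;\cdot,1-\eta)$ converge uniformly there, proving (6).

**Comparison with (3).** Fix $(\gamma,t)$. The unique minimizer $\Lambda(\mu)$ in (5) satisfies
$$\zeta(\mu):=\mu\Lambda(\mu)=s\gamma\Lambda(\mu)^{-s}-(1-\eta).\tag{17}$$
Thus $\zeta$ increases continuously and strictly from $0$ to $\infty$. Equation (17) also gives $\Lambda(\mu/g)\le(s\gamma g/\mu)^{1/(1+s)}$. Hence $\Lambda(\mu/g)$ is integrable and, again by (17), so is $g\Lambda(\mu/g)^{-s}$.

We may therefore minimize pointwise. With $v_{\gamma,t}$ in place of $v$, the infimum in (6) equals
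$$\inf_{\Lambda(\cdot)}\Big\{\int g\big[\gamma\Lambda^{-s}+(1-\eta)(\log\Lambda-t)\big]+\eta\log\int\Lambda\Big\}.$$
Write $\Lambda$ as a scalar times a probability density and optimize the scalar. The result is the infimum in (3) plus
$$\frac1s\log(es\gamma)-(1-\eta)t.\tag{18}$$

Every pair in $\mathcal S$ satisfies
$$t\ge0,\qquad\gamma\ge C_0,\qquad\gamma e^{-st}\ge C_1>0.\tag{19}$$
Hence (18) has compact sublevel sets in $\mathcal S$ and attains its minimum at some $(\gamma^*,t^*)$. Taking $g=u$ in (6) shows that this minimum is $\Theta(u)$. Consequently, (3) is exactly (6) with $v$ replaced by $v^*:=v_{\gamma^*,t^*}\ge v$.

**Sufficiency.** Joint optimality means that $(C_0,t_0)\in\mathcal S$, where $C_0e^{-st_0}=C_1$. Given $(\gamma,t)\in\mathcal S$ and $\Lambda>0$, let $\Lambda'=\Lambda(C_0/\gamma)^{1/s}$. By (19),
$$C_0(\Lambda')^{-s}=\gamma\Lambda^{-s},\qquad\Lambda'\le\Lambda,\qquad\log\Lambda'-t_0\le\log\Lambda-t.$$
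Thus $v=v_{C_0,t_0}$. The pair $(C_0,t_0)$ also minimizes (18), so (6) equals (3).

**Necessity.** Suppose that (6) equals (3) for all compactly supported densities with two positive values. Fix $\rho>0$ with $\rho\ne1$. Let $g$ equal $\rho$ on a bounded set of volume $\varepsilon$ and $1$ on a disjoint bounded set of volume $1-\rho\varepsilon$.

Let $\zeta$ be given by (17) for $\gamma^*$. Differentiating in $\log\mu$ shows that the version of (6) with $v^*$ is minimized at the unique $\mu_\varepsilon$ satisfying
$$\int g\,\zeta(\mu_\varepsilon/g)=\eta.$$
Since $v\le v^*$, equality of (6) and (3) forces $v(\mu_\varepsilon/\rho)=v^*(\mu_\varepsilon/\rho)$.

As $\varepsilon\to0$, we have $\mu_\varepsilon\to\zeta^{-1}(\eta)$. Both $v$ and $v^*$ are finite and concave on $(0,\infty)$, hence continuous. Since $\rho$ is arbitrary, $v=v^*$ everywhere. Thus $v^*\le v_{\gamma,t}$ for every $(\gamma,t)\in\mathcal S$.

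As $\mu\to\infty$, $v_{\gamma,t}(\mu)$ is asymptotic to $\gamma^{1/(1+s)}\mu^{s/(1+s)}$ times a positive constant depending only on $s$. Hence $\gamma^*\le\gamma$ for every pair, so $\gamma^*=C_0$.

As $\mu\to0$, $v_{\gamma,t}(\mu)$ tends to $\frac{1-\eta}s\log(\gamma e^{-st})$ plus a constant depending only on $s$ and $\eta$. Hence $\gamma^*e^{-st^*}=C_1$. This is joint optimality. ∎

## D Proof of Theorem 4

We show that a quantizer that is optimal at fixed rate makes large errors only on a very small set. Giving that set its own cells improves the entropy-coded performance.

In this appendix, constants $K$ depend only on $d$. Let $\delta\in(0,1/20)$ be chosen later, and assume $s\ge1$.

Suppose that a jointly optimal sequence exists. Discard cells of zero volume. By tiling, we may assume that the number of cells $N$ tends to infinity. Dilate the cube to a cube $\Omega$ of volume $n$ on which the mean distortion is $1$. Then $(N/n)^s\to C_0$. The one-cell quantizer shows that $C_0\le(\sqrt d/2)^r$, so eventually $N\le Kn$.

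Let $\tilde q(x)$ be the distance from $x$ to its assigned codepoint, and let $q(x)\le\tilde q(x)$ be its distance to the nearest codepoint. By (1), the mean of $q^r$ is at least $C_0(n/N)^s\to1$. Hence the mean of $\tilde q^r-q^r$ tends to zero. For
$$A=\{x\in\Omega:\tilde q(x)>1-\delta/2\},\qquad U=\{x\in\Omega:q(x)>1-\delta\},$$
it follows that $|A|\le|U|+o(n)$.

### D.1 The set of large errors

We claim that
$$|U|/n\le K\delta^{5/4}+K\delta^{-d}(1+\delta/2)^{-r}+o(1).\tag{20}$$

First discard the points within distance $2$ of $\partial\Omega$, which have volume $o(n)$. Next discard the points within distance $1$ of a point where $q>1+\delta$. Since $q$ is $1$-Lipschitz, the ball of radius $2$ around each of these points contains a ball of radius $\delta/2$ on which $q>1+\delta/2$. By Fubini's theorem and Markov's inequality, their total volume is at most $K\delta^{-d}(1+\delta/2)^{-r}n$.

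Let $U'$ be what remains of $U$. For $x\in U'$, we have $q(x)>1-\delta$, and $q\le1+\delta$ throughout $B(x,1)$. Call $x\in U'$ *crowded* if $B(x,2)$ contains more than $T=\delta^{-1/4}$ codepoints.

**Crowded points.** Every point within distance $2$ of a crowded point has more than $T$ codepoints within distance $4$. The set $W$ of such points therefore has volume at most $KN/T$.

Use polar coordinates in each Voronoi cell, centered at its codepoint. A crowded point has radius in $(1-\delta,1+\delta]$. The segment joining it to the codepoint lies in that Voronoi cell and in $W$. Comparing the radial integrals over $(1-\delta,1+\delta]$ and $[0,1-\delta]$ bounds the volume of the crowded points by
$$K\delta|W|\le K\delta^{5/4}n.$$

**Other points.** Let $x\in U'$ have nearest codepoint $y$, and put $\xi=(x-y)/\|x-y\|$. Let $y'$ be a codepoint nearest to $x+8\delta\xi$. Then
$$\|x+8\delta\xi-y'\|\le1+\delta,\qquad\|x-y'\|>1-\delta.$$
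Expanding the squares gives $\xi\cdot(x-y')\le1/4$. Since $\xi\cdot(x-y)>3/4$, we obtain $\|y-y'\|\ge1/2$. Moreover, both $\|x-y\|$ and $\|x-y'\|$ lie in $[1-9\delta,1+9\delta]$.

For a fixed pair $y,y'$, these conditions confine $x$ to a spherical shell of thickness $K\delta$. Subtracting the squared distances also confines it to a slab of width $K\delta$. For $d\ge2$, such a slab cuts an area of at most $K\delta^{1/2}$ from each sphere in the shell. Each pair thus accounts for a volume of at most $K\delta^{3/2}$.

Tile space by boxes of diameter $1/2$, and let $k_B$ count the codepoints within distance $3/2$ of box $B$. Then $\sum_Bk_B\le KN$. If $B$ contains an uncrowded point of $U'$, then $k_B\le T$. The uncrowded points therefore have volume at most
$$K\delta^{3/2}\sum_{B:\,k_B\le T}k_B^2\le K\delta^{3/2}TN\le K\delta^{5/4}n.$$
This proves (20).

### D.2 The improved quantizer

Remove $A$ from the old cells. Partition $A$ using the boxes above, with their centers as codepoints. The new quantizer $Q'$ has error at most $1-\delta/2$ almost everywhere on $\Omega$. Thus $s^{-1}\log D$ decreases by at least $d\delta/2\ge\delta$.

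For cells of volumes $\ell_i$ in $\Omega$,
$$H_1=\log n-\frac1n\sum_i\ell_i\log\ell_i.$$
Put $\beta=|A|/n$. There are at most $Kn$ new cells, with total volume $\beta n$. By Jensen's inequality, they contribute at most $\beta\log(K/\beta)$ to $H_1-\log n$.

Removing a volume $\ell'_i$ from an old cell increases $-\ell_i\log\ell_i$ by at most $\ell'_i(1+\log^+\ell_i)$. The old cells with $\ell_i\le2V$ therefore increase $H_1$ by at most $K\beta$.

For the other old cells, (14) gives $\sum_i\ell_i(\ell_i/V)^s\le(1+s)n$. They increase $H_1$ by at most
$$\frac Kn\sum_{\ell_i>2V}\ell_i\,\frac{\ell_i}V\le K(1+s)2^{-s}.$$

Combining these bounds,
$$\frac1s\log\frac{e^{sH_1(Q')}D(Q')}{e^{sH_1(Q)}D(Q)}\le-\delta+\beta\log(K/\beta)+K(1+s)2^{-s}.\tag{21}$$

Since $\delta^{5/4}\log(1/\delta)=o(\delta)$, we can fix $\delta$, depending only on $d$, so that $\beta\log(K/\beta)\le\delta/4$ whenever $\beta$ is at most three times the first term in (20). Next choose $r_0(d)\ge d$ so that, for all $r\ge r_0(d)$, the second term in (20) is at most the first and the last term in (21) is at most $\delta/4$.

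For each such $r$, the right side of (21) is eventually at most $-\delta/2$. Since $e^{sH_1(Q)}D(Q)\to C_1>0$ on the unit cube, some $Q'$ has normalized distortion below $C_1$. This contradicts (1), so joint optimality fails.

Equality of $C_0$ and $C_1$ would imply joint optimality, so $C_1<C_0$. The assertion about (3) follows from Theorem 3. ∎
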